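# Learning Mixtures of Quantum States from Any Learnable Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the task of learning an unknown quantum state from independent copies of it. Let $\mathcal F$ be any class of states on a separable Hilbert space, and let $\mathcal F^k$ consist of the mixtures of $k$ members of $\mathcal F$. We prove that if $\mathcal F$ can be learned to infidelity $\epsilon$ from $m(\epsilon)=\lambda/\epsilon^\alpha$ copies, where $\alpha\ge1$, then $\mathcal F^k$ can be learned from $\widetilde O(k\,m(\epsilon))$ copies. The bound does not depend on the dimension and is optimal up to logarithmic factors. The mixture learner is proper, and it is agnostic whenever the given learner is.

The known reduction for probability distributions runs the given learner on exponentially many parts of a single sample, which cannot be done with quantum data. We replace this step by a general theorem: hiding a $k$-dimensional subsystem from a learner costs only logarithmic factors. As consequences, we bound the copy complexity of mixtures in trace distance, and we learn any class of $M$ states agnostically from $O(\log M/\epsilon)$ copies. We also show that joint measurements are unavoidable. If copies are measured one at a time, the overhead can be exponential already for $k=2$.

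## 1 Introduction

State tomography is the quantum form of density estimation. It is expensive for general states and impossible in infinite dimension, so much of quantum learning theory is about structured classes. A source often prepares one of several structured states at random, without reporting which. This leads to the following question.

> Suppose that the states in a class $\mathcal F$ can be learned from few copies. Can mixtures of $k$ states from $\mathcal F$ also be learned from few copies?

For probability distributions, Ashtiani, Ben-David and Mehrabian [ABM18] showed that the answer is yes. A learner who knows which component produced each sample point can learn the components separately. Their learner therefore tries every assignment of points to components, obtains one candidate per assignment, and spends further samples on choosing a candidate.

For quantum states, trying one assignment consumes the copies. Using fresh copies for each attempt gives an exponential bound. To our knowledge, it was open whether any polynomial, dimension-free bound holds for general classes.

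We show that the overhead is $k$, up to logarithmic factors. We keep the plan of [ABM18]: write the target as a mixture, learn it with the help of the hidden labels, and pay for the labels with extra copies. The new part is the payment. We prove that if the labels carry little information about the next copy, then a single measurement that ignores them is nearly as accurate as any measurement that uses them.

All our bounds concern the number of copies. The final measurement comes from a minimax theorem, and we make no claim about implementing it efficiently.

### 1.1 Our Results

Theorem 4 is the main result. It turns a learner for $\mathcal F$ that uses $m=\lambda/\epsilon^\alpha$ copies into a proper learner for $\mathcal F^k$ that uses
$$O\big(km\log(km)\log^2(1/\epsilon)\big)$$
copies. A $C$-agnostic learner becomes an $O(C)$-agnostic one. Nothing is assumed about the dimension, rank or energy of the states, or about the measurements that the given learner makes. Corollary 5 covers classes with an arbitrary learning rate, as well as learning in trace distance.

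The main ingredient is Theorem 7, which is not specific to mixtures. It converts learners for a state on $A\otimes X$ into a learner for the marginal on $X$ that never sees $A$. The overhead is logarithmic in $\dim A$.

Section 5 contains applications to classes of pure states (Theorem 11), where the bound is seen to be tight, and to finite classes (Theorem 12). Theorem 13 shows that no reduction with polynomial overhead exists for single-copy measurements.

### 1.2 Related Work

The classical reduction of [ABM18] has overhead $\widetilde O(k/\epsilon^2)$ in total variation distance. Sample compression gives sharper bounds for classes that admit it [ABH+20], and a similar enumeration gives robustness to additive contamination [BBKL23]. Each of these methods reuses its sample exponentially many times.

The copy complexity of learning a state of rank $k$ is well understood [HHJ+17, OW16, Yue23]. This is the case of our problem in which $\mathcal F$ contains all pure states. Pelecanos, Spilecki, Tang and Wright [PSTW25] reduce that case to pure-state tomography by random purification. Their reduction calls a learner for the purifications, which a learner for a general $\mathcal F$ does not supply.

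Another approach is to cover $\mathcal F^k$ by a finite set and apply state discrimination [HW12] or hypothesis selection [BO21]. Its cost depends on the covering number of $\mathcal F$, which learnability does not control. For example, an infinite orthonormal basis is learnable from one copy and has no finite cover.

Our proof uses several known ideas.

- Bounding a risk through the chain rule for information goes back at least to Yang and Barron [YB99].
- The near-optimality of the pretty good measurement is due to Barnum and Knill [BK02]; see [MLW25] for general scores. Step 1 in the proof of Lemma 8 is a version of their argument.
- The function in Step 3 of that proof defines a Rényi conditional mutual information [BSW15]. Its analysis by complex interpolation follows work on recoverability [Wil15, JRS+18]. Recoverability theorems, starting with [FR15], produce a quantum system that imitates the next copy. Here we need a classical description of its state.
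- Lemma 9 is a second-order relative of the Alicki–Fannes inequality [AF04].

## 2 The Formal Framework

Hilbert spaces are separable, logarithms are natural, and $\|\cdot\|_p$ is the Schatten $p$-norm. We write $\langle U,V\rangle=\operatorname{Tr}U^*V$. Subscripts that name systems denote marginals, and tensor factors equal to the identity are omitted. For states $\rho,\sigma$, let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. The *infidelity* and the *Hellinger loss* are
$$d(\rho,\sigma)=1-F(\rho,\sigma),\qquad \ell(\rho,\sigma)=1-\operatorname{Tr}\sqrt\rho\sqrt\sigma .$$
The trace distance is $\frac12\|\rho-\sigma\|_1$. These quantities satisfy
$$d\le \ell\le 1-F^2\le 2d,\qquad d\le\tfrac12\|\rho-\sigma\|_1\le\sqrt{2d}. \tag{1}$$
The inequality $\ell\le1-F^2$ is Hölder's inequality for $\rho^{1/4}(\rho^{1/4}\sigma^{1/4})\sigma^{1/4}$, and the others are standard.

We use the following facts; see [Wat18]. The function $\sqrt d$ is a metric, and channels do not increase it. By Uhlmann's theorem, for every extension (or purification) of $\sigma$ there is an extension (or purification) of $\rho$ whose fidelity with it is $F(\rho,\sigma)$. For purifications we take the auxiliary space to be large enough.

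In finite dimension, $H$ denotes von Neumann entropy, and
$$H(A|B)=H(AB)-H(B),\qquad I(A;X|B)=H(A|B)-H(A|BX)\ge0 .$$
The conditional entropy $H(A|B)$ is concave in the state, satisfies $|H(A|B)|\le\log\dim A$, and does not decrease when a channel acts on $B$. The binary entropy is denoted by $h_2$.

A *measurement* is a countable family of positive operators $(M_\eta)$ that sum to the identity. The index $\eta$ is a state, which is reported as the estimate. A measurement may act jointly on all the copies it is given. Countability is no real restriction, since estimates can be rounded to a countable dense set. Let
$$\operatorname{OPT}(\mathcal F,\rho)=\inf_{\sigma\in\mathcal F}d(\rho,\sigma).$$

**Definition 1 (Learning states).** Let $C\ge1$. A *$C$-agnostic learner* for $\mathcal F$ with copy complexity $m_{\mathcal F}(\epsilon,\delta)$ provides, for all $\epsilon,\delta\in(0,1)$, a measurement on $m_{\mathcal F}(\epsilon,\delta)$ copies with the following property. For every state $\rho$, with probability at least $1-\delta$ the estimate $\hat\rho$ satisfies
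$$d(\rho,\hat\rho)\le C\cdot\operatorname{OPT}(\mathcal F,\rho)+\epsilon .$$
A *realizable learner* has this guarantee for $\rho\in\mathcal F$ only. A learner is *proper* if its estimates lie in $\mathcal F$.

Confidence can be amplified by the usual median trick.

**Lemma 2.** Suppose that each of $\lceil18\log(1/\delta)\rceil$ independent estimates has infidelity at most $r$ with probability at least $2/3$. Without knowing $r$, one can select an estimate that has infidelity at most $9r$ with probability at least $1-\delta$.

*Proof.* Work in the metric $\sqrt d$. By Hoeffding's inequality, with probability at least $1-\delta$ a strict majority of the estimates lie within $\sqrt r$ of the target. Select the estimate that is the center of a smallest ball containing a strict majority. This ball has radius at most $2\sqrt r$, and it contains an estimate within $\sqrt r$ of the target. ∎

## 3 Learning Mixtures of States

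**Definition 3.** The class of *$k$-mixtures* of $\mathcal F$ is
$$\mathcal F^k=\Big\{\sum_{i=1}^kw_i\sigma_i:\ w_i\ge0,\ \sum_iw_i=1,\ \sigma_i\in\mathcal F\Big\}.$$

**Theorem 4.** There is an absolute constant $c$ such that the following holds. Let $\epsilon,\delta\in(0,1/2]$ and $\lambda,\alpha\ge1$, and put $m=\lambda/\epsilon^\alpha$. Suppose that $\mathcal F$ has a $C$-agnostic learner with
$$m_{\mathcal F}(\epsilon',1/3)\le\lambda/(\epsilon')^{\alpha}\qquad\text{for all }\epsilon'\in[\epsilon,1).$$
Then there is a measurement on
$$O\big(km\,\log(km)\,\log^2(1/\epsilon)\,\log(1/\delta)\big)$$
copies, with estimates in $\mathcal F^k$, such that for every state $\rho$, with probability at least $1-\delta$,
$$d(\rho,\hat\rho)\le c\,\big(C\cdot\operatorname{OPT}(\mathcal F^k,\rho)+\epsilon\big).$$
If the given learner is only realizable, the conclusion holds for $\rho\in\mathcal F^k$. The constant in the $O(\cdot)$ depends only on $\alpha$.

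**Corollary 5.** The following hold in the realizable setting, with success probability $2/3$.

(a) If $\mathcal F$ is learnable to infidelity $\epsilon$ from $m\ge1$ copies, then $\mathcal F^k$ is learnable to infidelity $c\epsilon$ from $\widetilde O(km/\epsilon)$ copies.

(b) If for every $\epsilon$ the class $\mathcal F$ is learnable to trace distance $\epsilon$ from $\lambda/\epsilon^\alpha$ copies, where $\lambda,\alpha\ge1$, then $\mathcal F^k$ is learnable to trace distance $\epsilon$ from $\widetilde O(k\lambda/\epsilon^{2\alpha})$ copies.

*Proof.* For (a), apply Theorem 4 with $\lambda=m$ and $\alpha=1$. For (b), apply it with accuracy $\epsilon^2/(2c)$ and use (1). ∎

We make some remarks.

1. The product $km$ in Theorem 4 is optimal, in its dependence on each of $k$, $\lambda$ and $\epsilon$, already for $\alpha=1$ (Section 5.1).
2. By (a) and (1), mixtures of any learnable class are learnable, in either distance.
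3. For the usual exponent $\alpha=2$, part (b) gives overhead $\widetilde O(k/\epsilon^2)$. This is the overhead that [ABM18] obtained for probability distributions.
4. The agnostic guarantee is for infidelity. Converting it to trace distance through (1) loses a square root.

We turn to the proof of Theorem 4. As in [ABM18], we first write the target, which need not belong to $\mathcal F^k$, as a mixture whose components are close to $\mathcal F$ on average. Let $X$ be the system that carries $\rho$, and let $A=\mathbb C^k$ be a register for the label.

**Lemma 6.** Let $\rho$ be a state and let $\sigma=\sum_iu_i\sigma_i\in\mathcal F^k$. There are states $\rho_i$ and a probability vector $w$ such that
$$\rho=\sum_{i=1}^kw_i\rho_i\qquad\text{and}\qquad\sum_iw_i\operatorname{OPT}(\mathcal F,\rho_i)\le2d(\rho,\sigma).$$

*Proof.* Let $\sigma^+=\sum_iu_i|i\rangle\langle i|\otimes\sigma_i$. Uhlmann's theorem gives an extension $\theta$ of $\rho$ to $A\otimes X$ with $F(\theta,\sigma^+)=F(\rho,\sigma)$. Dephasing $A$ fixes $\sigma^+$, preserves $\theta_X$, and does not decrease fidelity. It brings $\theta$ to the form
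$$\theta=\sum_iw_i|i\rangle\langle i|\otimes\rho_i. \tag{2}$$
Write $F_i=F(\rho_i,\sigma_i)$. Then
$$F(\rho,\sigma)\le\sum_i\sqrt{u_iw_i}\,F_i\le\Big(\sum_iw_iF_i^2\Big)^{1/2}.$$
Hence $\sum_iw_i(1-F_i)\le\sum_iw_i(1-F_i^2)\le1-F(\rho,\sigma)^2\le2d(\rho,\sigma)$. ∎

Copies of the labelled state (2) would be easy to learn from. The next theorem lets us do without the labels. It is proved in Section 4.

**Theorem 7.** Let $\dim A=k$ and $n\ge3$. For $j=0,\dots,n$, let $\mathcal L_j$ be a measurement on $j$ copies of $A\otimes X$ whose estimates are states on $A\otimes X$. Let $r_j(\theta)$ be the expected infidelity between $\theta$ and the estimate that $\mathcal L_j$ produces from $\theta^{\otimes j}$.

Then there is a measurement on $n+\lceil n\log(kn)\rceil$ copies of $X$ such that, for every state $\theta$ on $A\otimes X$, its estimate $\hat\rho$ from copies of $\theta_X$ satisfies
$$\mathbb E\,d(\theta_X,\hat\rho)\le24\,r_n(\theta)+\frac{24}n\sum_{j=0}^{n-1}r_j(\theta)+\frac{13}n .$$

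Figure 1 describes the mixture learner. The labelled learners are never run. They serve only to define the measurement in step 2.

> **The labelled learner $\mathcal L_j$.** Measure the label of each of the $j$ copies, and let $N_i$ be the number of copies with label $i$. Give those copies to the amplified $\mathcal F$-learner, and let $\hat\rho_i$ be its estimate. Report $\hat\theta=\sum_i\frac{N_i}j|i\rangle\langle i|\otimes\hat\rho_i$. If $j=0$, report any state.
>
> **The mixture learner.**
> 1. Apply Theorem 7 to $\mathcal L_0,\dots,\mathcal L_n$.
> 2. Perform the resulting measurement on $\lceil18\log(1/\delta)\rceil$ disjoint groups of copies of $\rho$.
> 3. Select one of the estimates by Lemma 2.
> 4. Output a member of $\mathcal F^k$ that is nearest to it in the metric $\sqrt d$, up to an additive $\sqrt\epsilon$.
>
> *Figure 1: Learning the class $\mathcal F^k$.*

*Proof of Theorem 4.* We first specify the amplified $\mathcal F$-learner on $N$ copies. Let $s=\lceil18\log(1/\epsilon)\rceil$. If $N\le2\lambda s$, it reports any state. Otherwise it forms $s$ groups of at least $N/(2s)$ copies, runs the given learner on each with accuracy $\max\{\epsilon,(2\lambda s/N)^{1/\alpha}\}$, and applies Lemma 2. Since $d\le1$, in both cases its expected infidelity on a state $\rho'$ is at most
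$$9C\operatorname{OPT}(\mathcal F,\rho')+10\epsilon+9\Big(\frac{4\lambda s}{N+1}\Big)^{1/\alpha}. \tag{3}$$

Fix $\rho$ and $\sigma\in\mathcal F^k$, and let $\theta$ be the state (2) from Lemma 6. In the realizable case, take $\sigma=\rho$, $w=u$ and $\rho_i=\sigma_i$, so that (3) is used only for members of $\mathcal F$. Put $K=4k\lambda s$ and $g_j=\min\{1,K/(j+1)\}$. We claim that
$$r_j(\theta)\le36C\,d(\rho,\sigma)+20\epsilon+19\,g_j^{1/\alpha}. \tag{4}$$

This is trivial if $g_j=1$, so let $j+1>K$. The triangle inequality for $\sqrt d$, through the state $\sum_iw_i|i\rangle\langle i|\otimes\hat\rho_i$, gives
$$d(\theta,\hat\theta)\le2\sum_iw_i\,d(\rho_i,\hat\rho_i)+\sum_i\big(\sqrt{w_i}-\sqrt{N_i/j}\big)^2 .$$
We may omit the indices with $w_i=0$. The expectation of the second sum is at most
$$\sum_i\frac{\operatorname{Var}(N_i/j)}{w_i}\le \frac kj\le g_j^{1/\alpha}.$$
For the first sum, condition on the labels and apply (3). The binomial variable $N_i$ satisfies $\mathbb E[1/(N_i+1)]\le1/((j+1)w_i)$, so Jensen's inequality gives
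$$\sum_iw_i\,\mathbb E\Big(\frac{4\lambda s}{N_i+1}\Big)^{1/\alpha}\le g_j^{1/\alpha}.$$
Together with Lemma 6, this proves (4).

For $n\ge K$ we have
$$g_n\le\frac1n\sum_{j=0}^{n-1}g_j\le\frac1n\int_0^n\min\{1,K/x\}\,dx=\frac Kn\Big(1+\log\frac nK\Big).$$
Choose $n=O(K\epsilon^{-\alpha}\log(1/\epsilon))=O(km\log^2(1/\epsilon))$ so that the right side is at most $\epsilon^\alpha$. In particular, $1/n\le\epsilon$. By Theorem 7, (4) and Jensen's inequality, each estimate in step 2 has expected infidelity at most
$$48\big(36C\,d(\rho,\sigma)+39\epsilon\big)+13\epsilon .$$
The measurement does not depend on $\sigma$, so we may replace $d(\rho,\sigma)$ by $\operatorname{OPT}=\operatorname{OPT}(\mathcal F^k,\rho)$.

By Markov's inequality and Lemma 2, with probability at least $1-\delta$ the estimate $\tilde\rho$ selected in step 3 has infidelity $O(C\cdot\operatorname{OPT}+\epsilon)$. Finally, the output of step 4 satisfies
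$$\sqrt{d(\rho,\hat\rho)}\le2\sqrt{d(\rho,\tilde\rho)}+\sqrt{\operatorname{OPT}}+\sqrt\epsilon .$$
The number of copies used is $O(n\log(kn)\log(1/\delta))$, as claimed. ∎

## 4 Removing a Hidden Subsystem

Theorem 7 follows from three lemmas. The first shows that a register $A$ is not needed for estimating a state if it says little about one more copy of that state.

**Lemma 8.** Let $A,B,X$ be finite-dimensional. Draw an index $i$ from a finite set with probability $p_i$. Let $\omega_i$ be a state on $AB$, let $\rho_i$ be a state on $X$, and put
$$\tau=\sum_ip_i\,\omega_i\otimes\rho_i .$$
Suppose that some measurement on $AB$, applied to $\omega_i$, estimates $\rho_i$ with average Hellinger loss $r$. Then some measurement on $B$ alone estimates $\rho_i$ with average Hellinger loss at most
$$12\,r+3\,I(A;X|B)_\tau .$$

The second lemma will bound the information that the hidden registers carry. For a state $\theta$ on $A\otimes X$, write $G(\theta)=H(A|X)_\theta$.

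**Lemma 9.** Let $\dim A=k$ and let $X$ be finite-dimensional. Let $\theta$ be a random state on $A\otimes X$ that takes finitely many values. Let $\eta$ be a fixed state, and put $e=\mathbb E[1-F(\theta,\eta)^2]$. Then
$$G(\mathbb E\theta)-\mathbb E\,G(\theta)\le4e\log k+4h_2(e).$$

The third lemma passes from average-case to worst-case guarantees. By a *finite prior* we mean a distribution on finitely many states, all supported on $A\otimes X_0$ for some finite-dimensional subspace $X_0\subseteq X$.

**Lemma 10.** Let $N\ge1$, and let $b$ be a real function on the states of $A\otimes X$ that is continuous in trace norm. Suppose that for every finite prior, some measurement of $\theta_X^{\otimes N}$ estimates $\theta_X$ with average Hellinger loss at most $\mathbb E\,b(\theta)$. Then for every $\kappa>0$, a single measurement has expected Hellinger loss at most $b(\theta)+\kappa$ for every $\theta$.

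Lemma 10 is proved in the appendix. We derive Theorem 7 first, and then prove Lemmas 8 and 9.

*Proof of Theorem 7.* Let $t=\lceil n\log(kn)\rceil\ge n$. Fix a finite prior, and let $\bar r_j=\mathbb E\,r_j(\theta)$. Apply to the estimates of each $\mathcal L_j$ a channel that maps $X$ into $X_0$ and acts as the identity on $X_0$. This does not increase $\bar r_j$, so we may treat $X$ as finite-dimensional.

Consider the state $\mathbb E[\theta^{\otimes n}\otimes\theta_X^{\otimes t}]$ on the registers $A_1X_1,\dots,A_nX_n,X_{n+1},\dots,X_{n+t}$. Write $A^j=A_1\cdots A_j$ and $X^j=X_1\cdots X_j$. Telescoping, and then using concavity of conditional entropy, we get
$$\sum_{j=n}^{n+t-1}I(A^n;X_{j+1}|X^j)=H(A^n|X^n)-H(A^n|X^{n+t})\le H(A^n|X^n)-n\,\mathbb E\,G(\theta). \tag{5}$$

By the chain rule, $H(A^n|X^n)=\sum_{j=0}^{n-1}H(A_{j+1}|A^jX^n)$. To bound the $j$th term, apply $\mathcal L_j$ to $A^jX^j$, obtaining an estimate $\eta_j$, and discard $X_{j+2},\dots,X_n$. Given $\eta_j$, the state of $A_{j+1}X_{j+1}$ is $\mathbb E[\theta\mid\eta_j]$. Data processing therefore gives
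$$H(A_{j+1}|A^jX^n)\le\mathbb E\,G\big(\mathbb E[\theta\mid\eta_j]\big).$$
Gibbs' inequality gives $h_2(e)\le e\log n+\log(1+1/n)\le e\log n+1/n$. Applying Lemma 9 conditionally on $\eta_j$, and using $1-F^2\le2d$, we obtain
$$H(A_{j+1}|A^jX^n)-\mathbb E\,G(\theta)\le8\,\bar r_j\log(kn)+4/n .$$
Summing over $j$ and using (5), we find an index $j^*\in\{n,\dots,n+t-1\}$ with
$$I(A^n;X_{j^*+1}|X^{j^*})\le\frac8n\sum_{j=0}^{n-1}\bar r_j+\frac4n .$$

Now apply Lemma 8 to the systems $A^n$, $X^{j^*}$ and $X_{j^*+1}$. With access to $A^nX^{j^*}$, one can run $\mathcal L_n$ and report the marginal of its estimate on $X$. By (1), this has average Hellinger loss at most $2\bar r_n$. So some measurement on $X^{j^*}$ has average Hellinger loss at most $\mathbb E\,b(\theta)$, where
$$b(\theta)=24\,r_n(\theta)+\frac{24}n\sum_{j=0}^{n-1}r_j(\theta)+\frac{12}n .$$

Each $r_j$ is continuous in trace norm. Indeed, the law of the estimate is Lipschitz in $\theta$ in total variation, and $d$ is uniformly continuous. The theorem follows from Lemma 10 with $N=n+t$ and $\kappa=1/n$, since $d\le\ell$. ∎

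### 4.1 Proof of Lemma 8

We will construct a measurement whose estimates are among the $\rho_i$. Such measurements form a compact set, and all quantities in the lemma are continuous in the states. We may therefore assume that all $\omega_i$ and $\rho_i$ are positive definite.

For $S\in\{AB,B\}$, let $\omega_{i,S}$ be the marginal of $\omega_i$ on $S$, and define positive operators on $SX$ by
$$T_S=\sum_ip_i\,\omega_{i,S}\otimes\sqrt{\rho_i},\qquad Q_S=\tau_S^{-1/4}\,T_S\,\tau_S^{-1/4}.$$
The *pretty good measurement* on $S$ has operators $N_i=p_i\tau_S^{-1/2}\omega_{i,S}\tau_S^{-1/2}$ and estimates $\rho_i$. One minus its average Hellinger loss equals
$$\sum_{i,j}p_i\operatorname{Tr}(\omega_{i,S}N_j)\operatorname{Tr}(\sqrt{\rho_i}\sqrt{\rho_j})=\operatorname{Tr}\big(T_S\tau_S^{-1/2}T_S\tau_S^{-1/2}\big)=\|Q_S\|_2^2 . \tag{6}$$
In particular, $\|Q_S\|_2\le1$. We must show that $\|Q_B\|_2$ is close to $1$.

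Write $Q=Q_{AB}$, $q=\|Q\|_2$ and $J=I(A;X|B)_\tau$. Define
$$Y=\tau_B^{-1/4}\sqrt{\tau_{BX}}\,\tau_B^{-1/4},\qquad R=\tau_{AB}^{1/4}\,Y\,\tau_{AB}^{1/4},$$
where $R$ acts on $ABX$. We show that $Q$ and $R$ are both close to the unit vector $\sqrt\tau$, and that $\langle Q,R\rangle\le\|Q_B\|_2$.

**Step 1: $q\ge1-r$.** Let $(M_\eta)$ be the given measurement, and put $V=\sum_\eta M_\eta\otimes\sqrt\eta$. Then
$$1-r=\operatorname{Tr}(T_{AB}V)=\big\langle Q,\ \tau_{AB}^{1/4}V\tau_{AB}^{1/4}\big\rangle .$$
Moreover,
$$\big\|\tau_{AB}^{1/4}V\tau_{AB}^{1/4}\big\|_2^2=\sum_{\eta,\eta'}\operatorname{Tr}\big(\sqrt{\tau_{AB}}\,M_\eta\sqrt{\tau_{AB}}\,M_{\eta'}\big)\operatorname{Tr}\big(\sqrt\eta\sqrt{\eta'}\big)\le1,$$
because the first factors are nonnegative and sum to $1$, while the second factors are at most $1$. The claim follows from the Cauchy–Schwarz inequality.

**Step 2: $\langle Q,\sqrt\tau\rangle\ge q^3$.** We have
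$$\begin{pmatrix}\tau_{AB}&T_{AB}\\T_{AB}&\tau\end{pmatrix}=\sum_ip_i\,\omega_i\otimes\begin{pmatrix}\mathbb 1&\sqrt{\rho_i}\\\sqrt{\rho_i}&\rho_i\end{pmatrix}\ge0 .$$
Taking the Schur complement shows that $Z=\tau_{AB}^{-1/2}T_{AB}$ satisfies $Z^*Z\le\tau$. Thus $\|Z\|_2\le1$. Also $|Z|\le\sqrt\tau$, since the square root is operator monotone.

Note that $Z=\tau_{AB}^{-1/4}Q\,\tau_{AB}^{1/4}$. In an eigenbasis of $\tau_{AB}\otimes\mathbb 1_X$ with eigenvalues $\mu_a$,
$$\operatorname{Tr}(QZ)=\sum_{a,b}|Q_{ab}|^2(\mu_a/\mu_b)^{1/4}\ge q^2,$$
where we paired $(a,b)$ with $(b,a)$ and used $x+1/x\ge2$. Write $Z=U|Z|$ with $U$ unitary. Applying Cauchy–Schwarz to the product of $Q^{1/2}U|Z|^{1/2}$ and $|Z|^{1/2}Q^{1/2}$ gives
$$q^4\le(\operatorname{Tr}QZ)^2\le\operatorname{Tr}\big(Q\,U|Z|U^*\big)\operatorname{Tr}\big(Q|Z|\big)\le q\,\langle Q,\sqrt\tau\rangle .$$

**Step 3: $\langle\sqrt\tau,R\rangle\ge1-2J/\pi$.** Consider the entire function
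$$f(z)=\operatorname{Tr}\big(\tau^{1-z}\,\tau_{AB}^{z/2}\,\tau_B^{-z/2}\,\tau_{BX}^{z}\,\tau_B^{-z/2}\,\tau_{AB}^{z/2}\big).$$
It is bounded on the strip $0\le\operatorname{Re}z\le1$. It satisfies $f(0)=1$, $f(1/2)=\langle\sqrt\tau,R\rangle$, and
$$f'(0)=H(ABX)-H(AB)+H(B)-H(BX)=-J .$$

We claim that $|f|\le1$ on both boundary lines. If $\operatorname{Re}z=0$, then $\tau^{1-z}$ has trace norm $1$ and all other factors are unitary. If $z=1+iy$, then
$$f(z)=\operatorname{Tr}\big(\tau_{BX}^{z}\,\tau_B^{-iy/2}\,\Psi(W)\,\tau_B^{-iy/2}\big),$$
where $W=\tau_{AB}^{iy/2}\tau^{-iy}\tau_{AB}^{iy/2}$ is unitary and
$$\Psi(W)=\tau_B^{-1/2}\operatorname{Tr}_A\big(\tau_{AB}^{1/2}W\tau_{AB}^{1/2}\big)\tau_B^{-1/2}.$$
The map $\Psi$ is unital and completely positive, so $\|\Psi(W)\|_\infty\le1$. Since $\|\tau_{BX}^z\|_1=1$, the claim follows.

By the three-lines theorem, $u=1-\operatorname{Re}f$ is a nonnegative harmonic function on the strip. The map $w(z)=\tan\big(\frac\pi2(z-\frac12)\big)$ takes the open strip conformally onto the unit disc, and $w(1/2)=0$. For $0<x<1/2$, Harnack's inequality gives
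$$u(x)\ge\frac{1-|w(x)|}{1+|w(x)|}\,u(1/2)=\tan(\pi x/2)\,u(1/2).$$
Dividing by $x$ and letting $x\to0$ yields $J\ge\frac\pi2u(1/2)$.

**Step 4: $\|R\|_2\le1$.** We have $\|R\|_2^2=\phi(\tau_{AB})$, where $\phi(\omega)=\operatorname{Tr}(Y\sqrt\omega\,Y\sqrt\omega)$. For Hermitian $Y$, the function $\phi$ is concave on positive operators, by the Wigner–Yanase–Lieb theorem [Lie73]. It is also invariant under conjugating $\omega$ by a unitary on $A$, because $Y$ acts only on $BX$. Averaging over these unitaries gives
$$\phi(\tau_{AB})\le\phi\Big(\frac{\mathbb 1_A}{\dim A}\otimes\tau_B\Big)=\operatorname{Tr}\tau_{BX}=1 .$$

**Step 5: conclusion.** Vectors $a,b,c$ in the unit ball of a real Hilbert space satisfy
$$1-\langle a,c\rangle\le2\big(1-\langle a,b\rangle\big)+2\big(1-\langle b,c\rangle\big).$$
Indeed, $\langle b,a+c\rangle\le\|a+c\|$ and $\langle a,c\rangle\ge\frac12\|a+c\|^2-1$, so the right side exceeds the left by at least $\frac12(\|a+c\|-2)^2$. Apply this to the Hermitian operators $Q$, $\sqrt\tau$ and $R$. Steps 1–4 give
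$$1-\langle Q,R\rangle\le2(1-q^3)+4J/\pi\le6r+4J/\pi .$$
Since $Y$ does not act on $A$,
$$\langle Q,R\rangle=\operatorname{Tr}(T_{AB}Y)=\operatorname{Tr}(T_BY)=\langle Q_B,\sqrt{\tau_{BX}}\rangle\le\|Q_B\|_2 .$$
By (6), the pretty good measurement on $B$ has average Hellinger loss
$$1-\|Q_B\|_2^2\le2\big(1-\|Q_B\|_2\big)\le12r+8J/\pi\le12r+3J .\qquad∎$$

### 4.2 Proof of Lemma 9

We begin with a fact about two states $\theta_0,\theta_1$, selected by a classical bit $D$ with probabilities $1-p$ and $p$. We have
$$G\big((1-p)\theta_0+p\theta_1\big)-(1-p)G(\theta_0)-pG(\theta_1)=I(A;D|X)\le I(AX;D). \tag{7}$$
The right side is at most $h_2(p)$. By data processing, it is also at most the entropy of the corresponding mixture of any purifications of $\theta_0$ and $\theta_1$.

The idea is to reflect each $\theta$ through $\eta$, so that first-order terms cancel. Fix a purification $\xi$ of $\eta$, and let $e_\theta=1-F(\theta,\eta)^2$. By Uhlmann's theorem, $\theta$ has a purification
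$$\sqrt{1-e_\theta}\,\xi+\sqrt{e_\theta}\,\zeta_\theta,$$
where $\zeta_\theta$ is a unit vector orthogonal to $\xi$. Let $\theta^-$ be the marginal on $AX$ of $\sqrt{1-e_\theta}\,\xi-\sqrt{e_\theta}\,\zeta_\theta$, and let $\nu_\theta$ be the marginal of $\zeta_\theta$.

The equal mixture of the two purifications is $(1-e_\theta)|\xi\rangle\langle\xi|+e_\theta|\zeta_\theta\rangle\langle\zeta_\theta|$. Its entropy is $h_2(e_\theta)$, and its marginal is
$$\tfrac12(\theta+\theta^-)=(1-e_\theta)\eta+e_\theta\nu_\theta .$$
By (7), concavity of $G$, and $G\ge-\log k$,
$$\tfrac12\big(G(\theta)+G(\theta^-)\big)\ge(1-e_\theta)G(\eta)-e_\theta\log k-h_2(e_\theta).$$
Taking expectations and using concavity of $h_2$, we get
$$\tfrac12\big(\mathbb E\,G(\theta)+\mathbb E\,G(\theta^-)\big)\ge(1-e)G(\eta)-e\log k-h_2(e). \tag{8}$$

On the other hand, $\frac12(\mathbb E\theta+\mathbb E\theta^-)=(1-e)\eta+e\nu$ for some state $\nu$. By concavity of $G$, (7), and $G\le\log k$,
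$$\tfrac12\big(G(\mathbb E\theta)+G(\mathbb E\theta^-)\big)\le G\big((1-e)\eta+e\nu\big)\le(1-e)G(\eta)+e\log k+h_2(e). \tag{9}$$
Subtract (8) from (9). The lemma follows, because $G(\mathbb E\theta^-)-\mathbb E\,G(\theta^-)\ge0$. ∎

## 5 Applications

### 5.1 Mixtures of Pure States

When the components are pure, the reduction loses no power of $\epsilon$ in trace distance either.

**Theorem 11.** Let $\mathcal F$ be a class of pure states. Suppose that for every $\epsilon$, it is learnable in the realizable setting to trace distance $\epsilon$ from $\lambda/\epsilon^2$ copies, with probability $2/3$, where $\lambda\ge1$. Then $\mathcal F^k$ is learnable to infidelity $\epsilon$ from $\widetilde O(k\lambda/\epsilon)$ copies, and to trace distance $\epsilon$ from $\widetilde O(k\lambda/\epsilon^2)$ copies.

*Proof.* Make the given learner proper, at the cost of a constant factor in its error. For two pure states, $1-F^2$ is the square of the trace distance. So $\mathcal F$ is learnable to infidelity $\epsilon$ from $O(\lambda/\epsilon)$ copies. Apply Theorem 4 and (1). ∎

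The class of all pure states in $\mathbb C^D$ has $\lambda=O(D)$ [Hay98], and its $k$-mixtures are the states of rank at most $k$. For $k\le D$, learning these to small infidelity $\epsilon$ requires $\Omega(kD/\epsilon)$ copies [Yue23]. Hence Theorems 4 and 11 are optimal up to logarithmic factors.

Theorem 11 applies equally to classes with no finite cover. One example is the class of pure bosonic Gaussian states on $N$ modes, for which $\lambda=O(N^2)$ with no bound on the energy [Rub26, Theorem 2.12].

### 5.2 Mixtures from a Finite Class

Lemma 8 also supplies agnostic learners to which Theorem 4 can be applied.

**Theorem 12.** Let $\mathcal F$ consist of $M\ge2$ states. For every $t\ge1$, there is a measurement on $t$ copies such that for every state $\rho$,
$$\mathbb E\,d(\rho,\hat\rho)\le24\operatorname{OPT}(\mathcal F,\rho)+\frac{3\log M+1}t .$$
Consequently, $\mathcal F^k$ has a proper $O(1)$-agnostic learner with copy complexity $\widetilde O(k\log M\log(1/\delta)/\epsilon)$.

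*Proof.* Fix a finite prior on $\rho$, and restrict to finite dimension as in the proof of Theorem 7. Let a classical register $A$ hold the index of a member of $\mathcal F$ nearest to $\rho$. Then
$$\sum_{j=0}^{t-1}I(A;X_{j+1}|X^j)=I(A;X^t)\le\log M,$$
so one of the terms is at most $(\log M)/t$. Reading $A$ gives an estimate with Hellinger loss at most $2\operatorname{OPT}(\mathcal F,\rho)$. By Lemma 8, some measurement on the copies alone has average Hellinger loss at most $24\,\mathbb E\operatorname{OPT}(\mathcal F,\rho)+3(\log M)/t$.

The first claim follows from Lemma 10, applied with a trivial hidden system and $\kappa=1/t$. The second follows from Markov's inequality and Theorem 4. ∎

For comparison, hypothesis selection in [BO21] uses a higher power of $\log M$ copies. It is stated for trace distance and has a smaller approximation factor, so the two guarantees are incomparable.

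## 6 Single-Copy Measurements

Our mixture learner measures many copies jointly, even if the given learner does not. This cannot be avoided.

**Theorem 13.** For every $q$, there is a class $\mathcal F$ of states on $3q+2$ qubits with the following properties. It is learnable exactly, with probability $2/3$, by measuring $O(q)$ copies in the computational basis. However, learning $\mathcal F^2$ to infidelity $1/200$ with probability $2/3$ requires $\Omega(2^q)$ copies if the copies are measured one at a time, even adaptively.

*Proof.* Index the pairs $(P,s)$, where $P$ is a non-identity Pauli operator on $q$ qubits and $s=\pm1$, by distinct vectors $v\in\mathbb F_2^{2q+1}$. Let $\rho_v=(\mathbb 1+sP/2)/2^q$. For $a\in\mathbb F_2$, let $\mu_{v,a}$ be the diagonal state that describes $(x,\ x\cdot v+a)$ for uniform $x\in\mathbb F_2^{2q+1}$. Put $\mathcal F=\{\mu_{v,a}\otimes\rho_v\}$. Gaussian elimination recovers $(v,a)$ from $O(q)$ measured copies.

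The equal mixture over $a$ is the tensor product of a maximally mixed state and $\rho_v$. Distinct states $\rho_v$ are at trace distance at least $1/4$. So by (1), a learner for $\mathcal F^2$ identifies $v$ from copies of $\rho_v$. By measuring the reported observable $sP$ on $O(1)$ further copies, it distinguishes a random $\rho_v$ from $\mathbb 1/2^q$ with constant advantage.

This task needs $\Omega(2^q)$ single-copy measurements, by the following argument of [CCHL21]. Refine the measurements to have rank one, and consider a transcript whose outcomes correspond to unit vectors $\psi_1,\dots,\psi_N$. By Jensen's inequality, its likelihood ratio is
$$\mathbb E_{P,s}\prod_j\Big(1+\frac s2\langle\psi_j|P|\psi_j\rangle\Big)\ge\exp\Big(\frac12\sum_j\mathbb E_P\log\Big(1-\frac{\langle\psi_j|P|\psi_j\rangle^2}4\Big)\Big)\ge1-\frac N{2^q}.$$
The last step uses $\mathbb E_P\langle\psi|P|\psi\rangle^2=1/(2^q+1)$. Hence the advantage is at most $N/2^q$. ∎

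## 7 Conclusions

We showed that learnability of quantum states is preserved under taking mixtures. In infidelity, the number of copies grows by a factor of $k$, up to logarithms, whatever the dimension.

Theorem 7 allows the hidden register to be quantum, so it also applies to noise. A known channel with $K$ Kraus operators is an isometry followed by the loss of a $K$-dimensional system. If a class is learnable with expected infidelity $\lambda/n$ from $n$ copies for every $n$, where $\lambda\ge1$, then its image under the channel is learnable with expected infidelity $O(\lambda\log n/n)$ from $O(n\log(Kn))$ copies of the noisy state.

Several questions remain. We do not know which logarithmic factors in Theorem 4 are necessary, or whether a constant agnostic factor can be achieved in trace distance with overhead nearly linear in $k$. It would also be useful to replace the minimax argument by an explicit measurement.

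## Appendix: Proof of Lemma 10

In infinite dimension the set of states is not compact, so we enlarge the set of estimates. Let $\mathcal Y$ be the set of positive operators $y$ on $X$ with $\|y\|_2\le1$. With the weak topology of the Hilbert–Schmidt space, $\mathcal Y$ is compact and metrizable. The function
$$f_\theta(y)=1-\operatorname{Tr}\big(\sqrt{\theta_X}\,y\big)$$
is continuous on $\mathcal Y$.

Let $\mathcal M$ be the set of positive unital linear maps from $C(\mathcal Y)$ to the bounded operators on $X^{\otimes N}$. It is convex. By the Banach–Alaoglu and Tychonoff theorems, it is compact in the topology of pointwise weak-$*$ convergence. A measurement $(M_\eta)$ defines the member $\Phi(f)=\sum_\eta f(\sqrt\eta)M_\eta$ of $\mathcal M$.

For $\Phi\in\mathcal M$ and a finite prior $\pi$, put
$$L(\Phi,\pi)=\mathbb E_{\theta\sim\pi}\Big[\operatorname{Tr}\big(\theta_X^{\otimes N}\Phi(f_\theta)\big)-b(\theta)\Big].$$
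Finite priors form a convex set. The function $L$ is affine in each argument and continuous in $\Phi$, which ranges over a compact convex set. Under these conditions, Fan's minimax theorem [Fan53] gives
$$\min_\Phi\sup_\pi L(\Phi,\pi)=\sup_\pi\min_\Phi L(\Phi,\pi).$$
The right side is at most $0$ by hypothesis. By the Riesz representation theorem, a minimizer $\Phi$ is integration against a positive operator-valued measure on the Borel sets of $\mathcal Y$. Its outcome $y$ satisfies $\mathbb E f_\theta(y)\le b(\theta)$ for every $\theta$ that occurs in a finite prior.

It remains to turn $y$ into a state. Fix a sequence of states whose square roots are dense among the positive operators of Hilbert–Schmidt norm $1$. For $y\ne0$, report the first state $\eta$ in the sequence with $\big\|\sqrt\eta-y/\|y\|_2\big\|_2\le\kappa$. For $y=0$, report any state. This rule is measurable, because the weak and norm topologies of a separable Hilbert space have the same Borel sets. Since $\operatorname{Tr}(\sqrt{\theta_X}\,y)\ge0$ and $\|y\|_2\le1$, we have $\ell(\theta_X,\eta)\le f_\theta(y)+\kappa$.

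The resulting measurement has expected Hellinger loss at most $b(\theta)+\kappa$ on a dense set of states $\theta$. Both sides are continuous in trace norm, so the bound holds for every $\theta$. ∎
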